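\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\coe}{coe}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}

\title{\LARGE \bf
Approximating the Convergence Rate of a Finite Convergent Set of Rational Stochastic Matrices Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of stochastic matrices is convergent if each of its infinite products converges to a rank one matrix. The slowest products approach their limits at the rate $(1-\gamma)^t$, where the gap $\gamma$ can be doubly exponentially small in the dimension. This paper shows that, for rational entries, $\gamma$ can nevertheless be computed to any relative accuracy $\varepsilon$ in polynomial space. In every fixed dimension it can be computed in time polynomial in the input length and $1/\varepsilon$. Conversely, estimating $\gamma$ is PSPACE-hard, even for two matrices and even up to a doubly exponential factor. As a second contribution, it is shown that the gap of a compact convergent set in a fixed dimension is determined, to any fixed relative accuracy, by $O(\log\log(1/\gamma))$ significant bits of each entry.
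\end{abstract}

\section{INTRODUCTION}

The speed of a consensus protocol on a changing network is governed by infinite products of stochastic matrices~\cite{JLM}. Let $\C$ be a compact set of $n\times n$ stochastic matrices, $n\ge2$. It is \emph{convergent} if $S_t\cdots S_1$ tends to a rank one matrix for every sequence in $\C$. Define
\begin{equation*}
\sigma(\C)=\lim_{t\to\infty}\max_{S_i\in\C}\coe(S_t\cdots S_1)^{1/t},
\end{equation*}
where $\coe(S)=\frac12\max_{i,j}\sum_k|S_{ik}-S_{jk}|$ is the coefficient of ergodicity. Ofir and Morse~\cite{OM} call $\sigma$ the joint spectral semiradius. They show that $\C$ is convergent exactly when $\sigma<1$, and that $\sigma$ then governs the rate of convergence. We call $\gamma=1-\sigma$ the \emph{gap} of $\C$. The time constant of the protocol is of order $1/\gamma$, so an estimate of the rate is informative when it has a small \emph{relative} error in $\gamma$.

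The problem raised in~\cite{OM} is how to determine this rate. It is proved there that no single consensus seminorm does so for the standard convergent classes. Good bounds are known for special classes~\cite{CMA,AB}. For a general convergent set, every product of $N=3^n$ matrices is scrambling\footnote{That is, any two of its rows have a positive entry in a common column.}~\cite{Wolfowitz,Paz}. If the nonzero entries are at least $\alpha$, such a product has coefficient of ergodicity at most $1-\alpha^N$, so
\begin{equation}\label{eq:paz}
\gamma\ge\alpha^N/N .
\end{equation}
Finiteness results of this kind make convergence decidable~\cite{BO,CHJ}, but they leave a doubly exponential range for $\gamma$.

One may also treat $\sigma$ as a joint spectral radius. After scaling, any finite set of matrices is the action of a set of positive stochastic matrices modulo the span of $\one$. Hence $\sigma$ is NP-hard to approximate~\cite{TB}, and it is undecidable whether $\sigma$ is at most a given rational number~\cite{BT}. The running time bounds of the general approximation methods grow at least polynomially in the reciprocal of the error allowed in $\sigma$~\cite{Protasov,PJ,Jungers}. Here that error must be $\varepsilon\gamma$. The resulting bounds are exponential in the input length in fixed dimension, and at least doubly exponential in $n$ in general. We know of no better guarantee for arbitrary convergent sets. Our main result removes one exponential in both cases.

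\begin{theorem}\label{thm:main}
Let $\C$ be a finite convergent set of $n\times n$ stochastic matrices with rational entries, written with $L$ bits, and let $0<\varepsilon\le\frac12$. A floating-point number $\hat\gamma$ with $|\hat\gamma-\gamma|\le\varepsilon\gamma$ can be computed in space $n^{O(1)}\log^2(L/\varepsilon)$. It can also be computed in time $(L/\varepsilon)^{n^{O(1)}}$.
\end{theorem}

The floating-point output is essential, since $\gamma$ may have exponentially many leading zeros. The next result shows that this happens, and that polynomial space is the right complexity class.

\begin{theorem}\label{thm:hard}
There is $c>0$ such that approximating $\gamma$ within a factor $2^{2^{n^c}}$ is PSPACE-hard. This holds for convergent pairs of matrices whose nonzero entries lie in $\{1,\frac12,\dots,\frac1n\}$.
\end{theorem}

In other words, given a finite rational convergent set and a floating-point number $g$, distinguishing $\gamma\le g/2$ from $\gamma\ge g$ is PSPACE-complete.

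Our second contribution concerns how precisely the weights must be known. For nonnegative matrices of the same size, let $\dist(A,B)$ be the least $\xi\in[0,\infty]$ such that $e^{-\xi}A\le B\le e^{\xi}A$ entrywise.

\begin{theorem}\label{thm:cond}
There is an absolute constant $C$ with the following property. Let $\C,\C'$ be compact sets of $n\times n$ stochastic matrices with gaps $\gamma>0$ and $\gamma'$, and let $0<\varepsilon\le\frac12$. If their Hausdorff distance with respect to $\dist$ is at most
\begin{equation*}
\left(\frac{\varepsilon}{n\ln(3/\gamma)}\right)^{Cn},
\end{equation*}
then $|\gamma'-\gamma|\le\varepsilon\gamma$.
\end{theorem}

Several earlier ideas are used. Entrywise relative perturbation theory for a single Markov chain is due to O'Cinneide~\cite{OC}. Proposition~\ref{prop:sens} below is an entrywise version of the bounds known for the coin problem in branching programs~\cite{BV,Steinberger,CHRT}, and its proof follows their method of random restrictions. Bounding the nesting depth of repeated words by the number of states has a precedent in the qualitative theory of probabilistic automata~\cite{FGO}. The step which makes this quantitative here is Lemma~\ref{lem:width}. It states that a sufficiently long mixing product passes, up to a small relative error in every entry, through one state fewer.

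\section{Relative perturbations of long products}

This section fixes notation and states the perturbation bound on which the algorithm rests. Stochastic matrices may be rectangular. Inequalities and absolute values of matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm or its induced norm. Since $\sigma$ involves all products, we are free to index factors from left to right. We say that $A$ is \emph{within} $\xi$ of $B$ if $\dist(A,B)\le\xi$. Clearly
\begin{equation}\label{eq:add}
\dist(AB,A'B')\le\dist(A,A')+\dist(B,B').
\end{equation}
A stochastic matrix is \emph{$\eta$-positive} if all its entries are at least $\eta$. A product of stochastic matrices is $\eta$-positive whenever its last factor is.

By~\eqref{eq:add}, errors grow at most linearly with the length of a product. For positive stochastic matrices there is a bound which does not depend on the length.

\begin{proposition}\label{prop:sens}
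Let $\Lambda\ge4$ and $K=(8\Lambda)^{2n}$. Let $P=M_1\cdots M_T$, where the $M_t$ are $e^{-\Lambda}$-positive stochastic matrices with at most $n$ rows and columns.

(i) If each $\Delta_t$ has zero row sums and $|\Delta_t|\le M_t$, then
\begin{equation*}
\Big|\sum_{t=1}^T M_1\cdots M_{t-1}\Delta_tM_{t+1}\cdots M_T\Big|\le KP .
\end{equation*}

(ii) If each $M_t'$ is stochastic, $e^{-\Lambda}$-positive and within $\xi\le1$ of $M_t$, then $M_1'\cdots M_T'$ is within $K\xi$ of $P$.
\end{proposition}

The proof is given in the appendix.

A stochastic matrix $M$ defines a random map $f$, in which each $f(a)$ is drawn independently from row $a$. For a $w\times w$ matrix, let $q(M)=1-\per M$ be the probability that $f$ is not a bijection, where $\per$ is the permanent. Two facts will be used:
\begin{equation}\label{eq:q}
|\det M|\le e^{-q(M)},\qquad \max_b M(a,b)\ge1-q(M)
\end{equation}
for every row $a$. The first follows from $|\det M|\le\per M$. The second holds because, once the other values of $f$ are fixed, at most one value of $f(a)$ makes $f$ a bijection.

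\section{Computing the set of all products}

This section proves a more general result, from which Theorem~\ref{thm:main} will be deduced. It places no restriction on the length of the products.

\begin{theorem}\label{thm:semi}
Let $H\ge\max\{128,n,m\}$ be a power of two. Let $\mathcal A$ consist of $m$ stochastic $n\times n$ matrices which are $2^{-H}$-positive, and whose entries can be computed to $b$ significant bits in space $O(b+\log H)$. There is a nondeterministic algorithm, using space $n^{O(1)}\log H$, such that every output is within $1/H$ of a finite product from $\mathcal A$, and every finite product from $\mathcal A$ is within $1/H$ of some output.
\end{theorem}

The empty product $I$ is allowed. The proof relies on two lemmas. The first lowers the dimension once enough mixing has taken place. In both, $\Lambda\ge4$ and $2\le w\le n$.

\begin{lemma}\label{lem:width}
Let $\eta\ge e^{-\Lambda}$, $0<\delta\le1/(100n)$ and $\ell=\lceil2Kn^2/\delta\rceil+1$. Let $B_1,\dots,B_\ell$ be $\eta$-positive $w\times w$ stochastic matrices with $|\det B_s|\le\delta^w$. Then $P=B_1\cdots B_\ell$ is within $7n\delta$ of a product $UV$, where $U$ is $w\times(w-1)$, $V$ is $(w-1)\times w$, and both are stochastic and $(\delta\eta/2)$-positive.
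\end{lemma}

\begin{proof}
Let $F_s=B_1\cdots B_s$ and $G_s=B_{s+1}\cdots B_\ell$, with $F_0=I$. Fix $i,j$ and define probability row vectors
\begin{equation*}
\pi_s(a)=F_s(i,a)G_s(a,j)/P(i,j).
\end{equation*}
This is the law at time $s$ of the Markov chain conditioned to go from $i$ to $j$. We first show that it evolves almost as if it were not conditioned.

For $1\le s<\ell$, put $h_s(a,b)=G_s(b,j)-G_{s-1}(a,j)$ and
\begin{equation*}
v_s=\sum_{a,b}F_{s-1}(i,a)B_s(a,b)|h_s(a,b)| .
\end{equation*}
Then $\|\pi_s-\pi_{s-1}B_s\|_1\le v_s/P(i,j)$. Let $\chi$ be the sign of $h_s$ and define
\begin{equation*}
\Delta_s(a,b)=\tfrac12B_s(a,b)\Big(\chi(a,b)-\sum_cB_s(a,c)\chi(a,c)\Big).
\end{equation*}
This matrix has zero row sums and $|\Delta_s|\le B_s$. Since $\sum_bB_s(a,b)h_s(a,b)=0$, the $(i,j)$ entry of $F_{s-1}\Delta_sG_s$ equals $v_s/2$. Proposition~\ref{prop:sens}(i), with $\Delta_\ell=0$, now gives
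\begin{equation*}
\sum_{s=1}^{\ell-1}\|\pi_s-\pi_{s-1}B_s\|_1\le2K .
\end{equation*}
Summing over $(i,j)$, we find a single $s\in\{1,\dots,\ell-1\}$ such that $\|\pi_s-\pi_{s-1}B_s\|_1\le\delta$ for all $(i,j)$.

The smallest singular value of $B_s$ is at most $\delta$. Choose $z$ with $\|B_sz\|\le\delta\|z\|$, scaled so that $\|z\|_\infty=z_{a^*}=1$ for some index $a^*$. Then $|\pi_sz|\le\delta+\delta\sqrt w\le2n\delta$ for all $(i,j)$. Put $y_{a^*}=0$, and $y_a=1-z_a+\delta$ for $a\ne a^*$. Then $|\pi_sy-1|\le3n\delta$ for all $(i,j)$, which means that
\begin{equation*}
(1-3n\delta)P\le F_s\,\mathrm{diag}(y)\,G_s\le(1+3n\delta)P .
\end{equation*}
In particular the row sums of $F_s\,\mathrm{diag}(y)$ differ from $1$ by at most $3n\delta$. Obtain $U$ from this matrix by deleting the zero column $a^*$ and normalizing the rows. Obtain $V$ from $G_s$ by deleting row $a^*$. Both are $(\delta\eta/2)$-positive, and $\dist(P,UV)\le\ln\frac{1+3n\delta}{1-3n\delta}\le7n\delta$.
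\end{proof}

A product in which little mixing takes place may still be extremely long. The second lemma gives it a short description. Consider a directed graph, with parallel arcs allowed, whose arcs are labeled by $w\times w$ stochastic matrices. The \emph{product} of a walk is the product of its labels, and its \emph{weight} is the sum of $q$ over its labels. A walk is \emph{$r$-compressed} if it is a concatenation of at most $r$ walks of the form $c^N$, where $c$ has length at most $r$, $N\le e^\Lambda$, and $c$ is closed if $N>1$.

\begin{lemma}\label{lem:compress}
Suppose the graph has at most $a$ arcs and its labels are $e^{-\Lambda}$-positive. Let $\omega\ge1$ and $0<\delta<1$. For every walk of weight at most $\omega$ there is an $r$-compressed walk with the same endpoints, such that the two products are within $\delta$ of each other. Here $r=(n!\,a\omega\Lambda/\delta)^{O(1)}$.
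\end{lemma}

A proof is given in the appendix.

\textit{Proof of Theorem~\ref{thm:semi}:}
The idea is to cut a product into blocks $U_iV_i$ and to regroup it as $U_1(V_1U_2)(V_2U_3)\cdots$. The bracketed factors have smaller dimension, and a graph records which of them may follow one another.

\emph{Parameters.} Set
\begin{equation*}
\Lambda=H^4,\quad\delta=H^{-12n},\quad\eta_n=2^{-H},\quad\eta_{w-1}=\frac{\delta\eta_w}{4H}.
\end{equation*}
Then $K\le H^{9n}$, and $\eta_w\ge2e^{-\Lambda}$ for $1\le w\le n$. Take $\ell$ from Lemma~\ref{lem:width} and let $\omega=\ell(n\ln(1/\delta)+1)$.

For $w\ge2$, consider matrices of size $w\times(w-1)$ or $(w-1)\times w$ whose entries lie in $[\delta\eta_w/4,1]$ and have $\log_2(1/\delta)+3$ significant bits. Normalizing their rows gives the \emph{grid matrices} of level $w$. These are $\eta_{w-1}$-positive and can be stored in $O(n^3\log H)$ bits. Every $(\delta\eta_w/2)$-positive stochastic matrix of either size is within $\delta$ of a grid matrix.

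The graphs defined next have at most $a=H^{O(n^4)}$ arcs, because an arc is either a member of $\mathcal A$ or is named by at most $2n+1$ grid matrices. Fix $r=H^{O(n^4)}$ as in Lemma~\ref{lem:compress}.

\emph{The graphs.} Let $\G_n$ have one vertex and one loop for each matrix in $\mathcal A$. Suppose $\G_w$ has been defined, with $\eta_w$-positive $w\times w$ labels, and $w\ge2$. The nondeterministic procedure $\mathrm{Test}_w(v,v',W)$ guesses an $r$-compressed walk from $v$ to $v'$ in $\G_w$, computes its product to within $\delta$, and compares the result with $W$. Its threshold is set so that:

(T1) it can accept if the product of some $r$-compressed walk from $v$ to $v'$ is within $10n\delta$ of $W$;

(T2) it can accept only if the product of some walk from $v$ to $v'$ is within $12n\delta$ of $W$.

The vertices of $\G_{w-1}$ are the pairs $(V,v)$, where $V$ is a $(w-1)\times w$ grid matrix and $v$ is a vertex of $\G_w$. For each $w\times(w-1)$ grid matrix $U$ such that $\mathrm{Test}_w(v,v',UV')$ can accept, there is an arc from $(V,v)$ to $(V',v')$ with label $VU$. This label is $\eta_{w-1}$-positive.

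\emph{The algorithm.} The procedure $\mathrm{Gen}_1(v,v')$ guesses a walk from $v$ to $v'$ in $\G_1$ and outputs the $1\times1$ matrix $1$. For $w\ge2$, the procedure $\mathrm{Gen}_w(v,v')$ has two options. It may output the product of an $r$-compressed walk from $v$ to $v'$. Alternatively, it guesses a grid matrix $U$ and vertices $(V,v_1)$, $(V',v_2)$ of $\G_{w-1}$, and verifies $\mathrm{Test}_w(v,v_1,UV)$. It then obtains a matrix $Y$ from $\mathrm{Gen}_{w-1}((V,v_1),(V',v_2))$, guesses an $r$-compressed walk from $v_2$ to $v'$ with product $R$, and outputs $UYV'R$. Outputs are computed to within $2\delta$, and empty walks are allowed. The algorithm is $\mathrm{Gen}_n$.

\emph{Correctness.} Let $e_w=13(w-1)nK\delta$. We claim that every output of $\mathrm{Gen}_w(v,v')$ is within $e_w$ of the product of a walk from $v$ to $v'$, and conversely. This is clear for $w=1$. The induction step uses the identity
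\begin{equation}\label{eq:regroup}
U_1(V_1U_2)\cdots(V_{k-1}U_k)V_k=(U_1V_1)\cdots(U_kV_k).
\end{equation}

Outputs of the first kind need no argument. For an output of the second kind, $Y$ is within $e_{w-1}$ of the product of a walk in $\G_{w-1}$. By~\eqref{eq:add} and~\eqref{eq:regroup}, the output is within $e_{w-1}+2\delta$ of $(U_1V_1)\cdots(U_kV_k)R$. By (T2), the matrices $U_iV_i$ are within $12n\delta$ of the products of consecutive walks in $\G_w$. These walks are nonempty because $U_iV_i$ is positive. By Proposition~\ref{prop:sens}(ii), substituting all of them costs at most $12nK\delta$, however large $k$ is. The total error is at most $e_w$.

Conversely, take a walk in $\G_w$. Cut it into pieces, ending a piece as soon as its weight exceeds $n\ln(1/\delta)$. By~\eqref{eq:q}, the product of each complete piece has determinant at most $\delta^w$ in absolute value. Collect the complete pieces into blocks of $\ell$. Each block, and the remainder after the last block, has weight at most $\omega$.

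By Lemma~\ref{lem:width}, the product of block $i$ is within $7n\delta+2\delta$ of a product $U_iV_i$ of grid matrices. By Lemma~\ref{lem:compress} and (T1), the corresponding test can accept. So the blocks after the first define a walk in $\G_{w-1}$, whose product $\mathrm{Gen}_{w-1}$ can output to within $e_{w-1}$. Lemma~\ref{lem:compress} also compresses the remainder, with error $\delta$. By~\eqref{eq:regroup} and Proposition~\ref{prop:sens}(ii), some output is within $e_{w-1}+10nK\delta+3\delta\le e_w$ of the product of the walk. If there is no complete block, the first option suffices. This proves the claim. Finally, $e_n\le13H^{2-3n}\le1/H$.

\emph{Space.} All matrix arithmetic is on nonnegative numbers, so floating-point operations have small relative error. A stored matrix stands for the stochastic matrix obtained by normalizing its rows. Let each matrix multiplication be accurate to within $\zeta=\delta/(10r^2K\Lambda)$.

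To evaluate $c^N$, guess the arcs of $c$ one at a time, verify each, and multiply the labels. Then apply repeated squaring, guessing the binary digits of $N$ as they are needed. This takes at most $3\Lambda$ further multiplications, and $N$ is never stored. If the computation were completed exactly from some stage onward, the result would be a product of copies of the current matrix and of the matrix computed for $c$. Proposition~\ref{prop:sens}(ii) therefore shows that each rounding changes the final result by at most $K\zeta$. The error for a whole compressed walk is at most $r(rK+3\Lambda K+1)\zeta\le\delta$.

Thus each procedure stores a bounded number of vertices, counters and matrices, each of $n^{O(1)}\log H$ bits. Verifying an arc of $\G_w$ calls only $\mathrm{Test}_{w+1}$, so at most $2n$ calls are active at any time.
\hspace*{\fill}~\QED

\section{From products to the gap}

This section proves Theorems~\ref{thm:main} and~\ref{thm:cond}. Passing from finite products to an asymptotic rate requires a bound on transient growth. The next lemma uses a rescaling argument of the kind employed by Bochi~\cite{Bochi}. No novelty is claimed for it, and a proof is included in the appendix.

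\begin{lemma}\label{lem:transient}
Let $\Q$ be a set of real $n\times n$ matrices of norm at most $\beta$, where $\beta\ge1$. If its joint spectral radius is at most $1$, then every product of at most $k$ members of $\Q$ has norm at most $(2n^{3/2}\beta k)^n$.
\end{lemma}

Let $\C$ be compact, let $0<\varepsilon\le\frac12$, and fix a trial value $g\in(0,1-\varepsilon]$ for the gap. Let $\Pi=I-\frac1n\one\one^\top$. For a word $u$ of length $t$ over $\C$, with product $S_u$, put
\begin{equation*}
c(u)=(1-g)^t,\qquad Q(u)=\Pi S_u/c(u).
\end{equation*}
Let $\Q=\{Q(u):c(u)\ge\varepsilon/8\}$, and define
\begin{equation*}
k=\lceil100n^2/\varepsilon^2\rceil,\qquad\Gamma=(16n^2k/\varepsilon)^n .
\end{equation*}
A \emph{run} is a sequence $X_0=I,X_1,\dots,X_j$ with $j\le k$ such that $\|X_i-X_{i-1}Q_i\|\le1/k$ for some $Q_i\in\Q$.

\begin{lemma}\label{lem:run}
(a) If $\gamma\ge g$, every run has $\|X_j\|\le2\Gamma$.

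(b) If $\gamma\le(1-\varepsilon)g$, there is a run with $X_i=X_{i-1}Q(u_i)$ and $c(u_i)\ge\varepsilon/2$, such that $\|X_i\|\le4\Gamma$ for $i<j$ and $\|X_j\|>4\Gamma$.
\end{lemma}

\begin{proof}
For stochastic $S$ we have $\Pi S\Pi=\Pi S$, and $\|\Pi S\|$ is comparable to $\coe(S)$. So $Q(u)Q(u')=Q(uu')$, and $\sigma$ is the joint spectral radius of $\{\Pi S:S\in\C\}$.

In case (a), the joint spectral radius of $\Q$ is at most $1$. Lemma~\ref{lem:transient} with $\beta=8\sqrt n/\varepsilon$ bounds all products of at most $k$ members by $\Gamma$. Each of the errors in a run then contributes at most $\Gamma/k$ to $X_j$.

In case (b), $\sigma/(1-g)\ge1+\varepsilon g$. Words of length $N=\lceil1/(2g)\rceil$ have $c(u)\ge(1-g)/2\ge\varepsilon/2$. Their matrices $Q(u)$ have joint spectral radius at least $(1+\varepsilon g)^N\ge1+\varepsilon/2$. Hence some product of $k$ of them has norm at least $e^{\varepsilon k/3}$. With $x=n/\varepsilon\ge4$, we have $\varepsilon k/3\ge33nx$ and $\Gamma\le(1616x^4)^n$, so this norm exceeds $4\Gamma$. Stop at the first prefix whose norm exceeds $4\Gamma$.
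\end{proof}

To obtain $Q(u)$ from positive matrices, add one state and define
\begin{equation*}
\hat S=(1-g)\begin{bmatrix}S&0\\0&1\end{bmatrix}+\frac g{n+1}\one\one^\top .
\end{equation*}
This matrix is stochastic and $\frac g{n+1}$-positive. By induction, the product of these matrices along $u$ is
\begin{equation}\label{eq:lift}
\hat S_u=c(u)\begin{bmatrix}S_u&0\\0&1\end{bmatrix}+\one d
\end{equation}
for some row vector $d$. Subtracting the last row from the other rows, and deleting the last row and column, leaves $Z=c(u)S_u$. The row sums of $Z$ equal $c(u)$, and $Q(u)=\Pi Z/c(u)^2$.

\textit{Proof of Theorem~\ref{thm:main}:}
We may assume that $\varepsilon$ is a power of two. Consider floating-point trial values $g$, increasing from just below the bound~\eqref{eq:paz} with $\alpha=2^{-L}$ up to $1-\varepsilon$, each at least $1-\varepsilon$ times the next.

For each $g$, apply Theorem~\ref{thm:semi} to $\{\hat S:S\in\C\}$. Choose $H$ to exceed $L$, $\log_2((n+1)/g)$ and $(n/\varepsilon)^{C_1n}$, where $C_1$ is a large absolute constant. This is possible with $\log H=O(n\log(L/\varepsilon))$. By~\eqref{eq:lift}, an output within $1/H$ of $\hat S_u$ yields a number $\tilde c$ with $|\tilde c-c(u)|\le\varepsilon/8$. If $\tilde c\ge\varepsilon/4$, it also yields a matrix $\tilde Q$ with $\|\tilde Q-Q(u)\|\le1/(20k\Gamma)$.

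Now guess $X_0=I,X_1,\dots,X_j$ with $j\le k$, in fixed point with $O(\log H)$ bits per entry, keeping two of them at a time. For each $i$, run the algorithm of Theorem~\ref{thm:semi} and require
\begin{equation*}
\tilde c\ge\frac\varepsilon4,\quad\|X_{i-1}\|\le5\Gamma,\quad\|X_i-X_{i-1}\tilde Q\|\le\frac1{2k}.
\end{equation*}
Accept $g$ if $\|X_j\|\ge3\Gamma$. An accepted sequence is a run, so $g$ is not accepted when $\gamma\ge g$. When $\gamma\le(1-\varepsilon)g$, a rounding of the run in Lemma~\ref{lem:run}(b) is accepted.

This test uses nondeterministic space $s=n^{O(1)}\log(L/\varepsilon)$. It can be decided in deterministic space $O(s^2)$ by Savitch's theorem~\cite{Savitch}, or in time $2^{O(s)}$ by searching its configuration graph.

Let $\hat\gamma$ be the least accepted trial value, or $1$ if there is none. Then $\gamma\le\hat\gamma$. The first trial value is not accepted, so $\hat\gamma$ is preceded by a value $g\ge(1-\varepsilon)\hat\gamma$ which is not accepted. Hence $\gamma>(1-\varepsilon)^2\hat\gamma$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof.
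\hspace*{\fill}~\QED

\textit{Proof of Theorem~\ref{thm:cond}:}
Let $\gamma/2\le g\le1-\varepsilon$. Match a word $u$ over one set, letter by letter, with a word $u'$ over the other. Apply Proposition~\ref{prop:sens}(ii) to $\hat S_u$ and $\hat S_{u'}$, with $\Lambda=O(n\ln(3/\gamma))$. If $C$ is large enough, \eqref{eq:lift} gives $\|Q(u)-Q(u')\|\le1/(4k\Gamma)$ whenever $c(u)\ge\varepsilon/8$. The run of Lemma~\ref{lem:run}(b) for one set is then a run for the other. So it is impossible that one gap is at least $g$ while the other is at most $(1-\varepsilon)g$.

Taking $g=(1-\varepsilon)\gamma$ gives $\gamma'>(1-\varepsilon)^2\gamma$. If $\gamma\le(1-\varepsilon)^2$, taking $g=\gamma/(1-\varepsilon)$ gives $\gamma'<\gamma/(1-\varepsilon)$. Otherwise $\gamma'\le1<\gamma/(1-\varepsilon)^2$. Replace $\varepsilon$ by $\varepsilon/4$ and enlarge $C$.
\hspace*{\fill}~\QED

\section{Hardness of approximation}

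This section proves Theorem~\ref{thm:hard}. It uses the Meyer--Stockmeyer method of detecting errors in a computation with a small nondeterministic automaton~\cite{MS}.

\textit{Proof of Theorem~\ref{thm:hard}:}
Fix a deterministic one-tape machine deciding a PSPACE-complete language. On input $x$, let it use at most $p$ cells and halt in fewer than $2^p$ steps, where $p\ge|x|$ is polynomial in $|x|$. A halting configuration is its own successor.

A \emph{record} consists of a separator, a configuration and a $p$-bit counter. In a legal stream, a record is followed by the record with separator $\#$, the next configuration, and the counter increased by one. The exception is a record with maximal counter. It must be accepting, and it is followed by the record with separator $\star$, the initial configuration, and counter zero.

These rules can be checked by comparing a bounded number of symbols at prescribed distances $O(p)$. For the counter, note that a bit flips exactly when it is the lowest bit or the bit below it changes from $1$ to $0$. So there is a nondeterministic automaton with $p^{O(1)}$ states which accepts only illegal words of length $O(p)$, and accepts a factor at each violation. Call these words \emph{errors}.

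To use two letters, encode the $j$th of the $a$ symbols as $0^j1^{a+1-j}$, and count violations of this code as errors. The factor $10$ marks the boundaries of the codewords, so no codeword occurs out of alignment in a correctly coded stream.

In a word without errors the counter keeps advancing. Hence, for some $N=O(p2^p)$, every word of length $N$ without errors contains two separators $\star$, with the whole computation on $x$ between them. Such a word exists only if $x$ is accepted.

Extend the automaton to accept also all words $\star v\star$, reading $v$ in a single \emph{waiting} state. Let it have one initial state and one accepting state, which is absorbing. From every state other than the accepting one, add on both letters a transition to the initial state. For each letter, let the stochastic matrix choose uniformly among the available transitions. This defines a pair of matrices of dimension $n=p^{O(1)}$ with entries of the stated form.

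Because one state is absorbing, $\coe(S_u)$ is the largest probability, over all starting states, of not being absorbed while reading $u$. Suppose $u$ has an accepted factor of length $h$ which does not begin at its first letter. The chain can return to the initial state just before this factor and then follow an accepting path. So it is absorbed with probability at least $n^{-h-1}$ from every state. Every word of length $N+1$ has such a factor, so the pair is convergent for every $x$.

If $x$ is rejected, the factor can be taken to be an error, with $h=O(p)$. Therefore
\begin{equation*}
\gamma\ge n^{-O(p)}/(N+1)\ge2^{-O(p^2)}.
\end{equation*}

If $x$ is accepted, start in the initial state and read the periodic legal stream. It has no errors. Absorption at a given $\star$ requires staying in the waiting state since the previous $\star$. This takes at least $2^p$ steps, each of probability at most $\frac12$. So the chain survives $j$ periods with probability at least $(1-2^{-2^p})^j$, and $\gamma\le2^{-2^p}$.

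Since $n=p^{O(1)}$, an approximation within a factor $2^{2^{n^c}}$ separates the two cases when $c$ is small and $x$ is long enough.
\hspace*{\fill}~\QED

\section{CONCLUSIONS}

This paper determined the complexity of estimating the convergence rate of a finite convergent set of rational stochastic matrices. Although the time constant can be doubly exponential in the dimension, approximating it to a prescribed relative error is PSPACE-complete, and has a fully polynomial approximation scheme in each fixed dimension. It was also shown that the gap is stable under relative errors in the weights which, in fixed dimension, need only be polylogarithmically small in the gap.

The algorithm is not meant to be practical, since the exponent of $L/\varepsilon$ in its running time is a polynomial in $n$ of high degree. It would be useful to know whether this exponent can be made linear in $n$, and to find the best exponent in Theorem~\ref{thm:cond}. Another open question is whether the rate can always be certified, up to a constant factor in the gap, by a polyhedral consensus seminorm with only $L^{n^{O(1)}}$ facets.

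\section*{APPENDIX}

\subsection{Proof of Proposition~\ref{prop:sens}}

Let $\eta=e^{-\Lambda}$ and $T_0=\lceil\eta^{-2}\rceil$, and write $\dot P$ for the sum in (i). Suppose first that $T\le T_0$. We prove by induction on $w$ that
\begin{equation*}
|\dot P|\le K_wP,\qquad K_w=(51\Lambda^2)^{w-1},
\end{equation*}
whenever $M_1,\dots,M_{T-1}$ have at most $w$ columns. If $w=1$, then $\Delta_t=0$ for $t<T$ and the bound is clear.

Let $w\ge2$, and let $f_t$ be independent random maps for the matrices $M_t$. For $1<t<T$, let $q_t$ be the probability that $f_t$ takes fewer than $w$ values. Put $q_1=q_T=1$. If $q_t<1$, then $M_t$ is $w\times w$ and $q_t=q(M_t)$. Divide the indices into consecutive groups, ending a group as soon as the sum of its $q_t$ exceeds $\frac14$.

\emph{One group.} Let $B$ be the product over a group and $\dot B$ the corresponding sum. Run the Markov chain through the group from state $a$, and let $\theta_t$ be the ratio $\Delta_t/M_t$ at the transition taken at time $t$. Then $\dot B(a,b)$ is the expectation of $\sum_t\theta_t$ on the event that the chain ends at $b$.

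For each $t$ in the group except the last, choose in each row an entry which is at least $1-q_t$, using~\eqref{eq:q}. At such an entry $|\theta_t|\le2q_t$, since $\Delta_t$ has zero row sums. Let $J$ count the times $t$, other than the last, at which a different entry is used. Then $|\sum_t\theta_t|\le J+2$, and a union bound gives $\Pr(J\ge j)\le4^{-j}$. With $\lambda=\lceil\Lambda\rceil$, the expectation of $\max\{J-\lambda,0\}$ is at most $4^{-\lambda}\le\eta\le B(a,b)$. Hence
\begin{equation}\label{eq:group}
|\dot B|\le(\lambda+3)B\le2\Lambda B .
\end{equation}

\emph{All groups.} Let $k=\lceil24\Lambda\rceil+1\le25\Lambda$. Fix a residue modulo $k$, and call a group \emph{free} if its number has this residue. In all other groups, replace $M_t$ by the zero-one matrix of $f_t$. The product becomes a random matrix
\begin{equation*}
\tilde P=\Phi_0B_1\Phi_1\cdots B_h\Phi_h,
\end{equation*}
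where the $B_i$ belong to the free groups and the $\Phi_i$ are matrices of maps. Let $D$ be the sum of the $h$ products obtained from $\tilde P$ by replacing one $B_i$ by $\dot B_i$. By independence, $\tilde P$ has expectation $P$, and the expectations of $D$ over the $k$ residues add up to $\dot P$.

For $0<i<h$, the map $\Phi_i$ spans $k-1$ groups. It therefore takes $w$ values with probability at most $e^{-(k-1)/4}\le e^{-6\Lambda}$. Suppose none of these maps takes $w$ values. Restrict $B_i\Phi_i$ to the rows in the image of $\Phi_{i-1}$ and the columns in the image of $\Phi_i$. The restricted matrices are stochastic and $\eta$-positive, and all but the last have at most $w-1$ columns. The induction hypothesis and~\eqref{eq:group} give $|D|\le2\Lambda K_{w-1}\tilde P$.

The remaining event has probability at most $Te^{-6\Lambda}$. On it, the entries of $|D|$ are at most the number of indices in free groups. Summing over the residues,
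\begin{equation*}
|\dot P(i,j)|\le50\Lambda^2K_{w-1}P(i,j)+T^2e^{-6\Lambda}.
\end{equation*}
The last term is at most $4e^{-2\Lambda}\le\eta\le P(i,j)$. This completes the induction.

Now let $T>T_0$. The last $T_0$ terms of $\dot P$ have a sum bounded by $K_nP$. In each column of $M_{t+1}\cdots M_T$, the entries differ by at most $(1-\eta)^{T-t}$. Since $\Delta_t$ has zero row sums, the other terms together contribute at most $(1-\eta)^{T_0}/\eta\le\eta$ to each entry. Thus $|\dot P|\le(K_n+1)P\le\frac K2P$ for every $T$, which proves (i).

For (ii), let $M_t(s)=(1-s)M_t+sM_t'$ for $0\le s\le1$. Then $|M_t'-M_t|\le(e^\xi-1)M_t(s)\le2\xi M_t(s)$. By the bound just proved, the logarithm of each entry of $M_1(s)\cdots M_T(s)$ has derivative at most $K\xi$ in absolute value. Integrating over $s$ gives (ii).
\hspace*{\fill}~\QED

\subsection{Proof of Lemma~\ref{lem:compress}}

The walk splits into at most $4\omega+1$ stretches of weight at most $\frac14$, separated by single arcs. By~\eqref{eq:add}, after dividing $\delta$ by $4\omega+1$ it suffices to treat one stretch. Let its labels be $M_1,\dots,M_T$, and put $q_t=q(M_t)$. By~\eqref{eq:q}, $q_t\ge e^{-\Lambda}$, so $T\le e^\Lambda$.

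\emph{Removing permutations.} Each row of $M_t$ has one entry which is at least $1-q_t\ge\frac34$. These entries lie in distinct columns, since otherwise $q_t\ge\frac9{16}$. Let $R_t$ be the permutation matrix which marks them. Put $\Theta_t=R_1\cdots R_t$ and $N_t=\Theta_{t-1}M_t\Theta_t^{-1}$, so that
\begin{equation*}
M_1\cdots M_T=N_1\cdots N_T\Theta_T .
\end{equation*}
Recording $\Theta_t$ together with the current vertex lifts the walk to a graph with at most $b=n!\,a$ arcs, in which the labels are the $N_t$. It suffices to compress the lifted walk. Write $N_t=I-D_t+X_t$, where $D_t$ is diagonal, $0\le D_t\le q_tI$, and $X_t\ge0$ has zero diagonal. Let $P_t=N_1\cdots N_t$.

\emph{Segments.} Let $\beta=\delta/(32w^2\Lambda)$. Starting with $s=1$, take the largest $u\in\{s,\dots,T\}$ such that
\begin{equation}\label{eq:segment}
P_sA\le\beta P_s,\qquad A=\sum_{s<t\le u}(q_tI+X_t).
\end{equation}
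Call the arcs $s+1,\dots,u$ a \emph{segment}. If $u<T$, leave arc $u+1$ in place and continue with $s=u+1$.

To count the segments, consider
\begin{equation*}
\Psi_t=\sum_{i,j}\ln P_t(i,j)+3w^2(q_1+\dots+q_t),
\end{equation*}
which lies in $[-w^2\Lambda,w^2]$. For a segment with $u<T$, let $\bar q$ and $\bar X$ be the sums of $q_t$ and $X_t$ over $s<t\le u+1$. Since $N_t\ge(1-q_t)(I+X_t)$, we have $P_{u+1}\ge e^{-2\bar q}P_s(I+\bar X)$. By maximality of $u$, some ratio $x=(P_s\bar X)(i,j)/P_s(i,j)$ satisfies $x+\bar q>\beta$. Therefore
\begin{equation*}
\Psi_{u+1}-\Psi_s\ge\ln(1+x)+\bar q\ge\ln(1+\beta)\ge\beta/2 .
\end{equation*}
So there are at most $4w^2\Lambda/\beta$ segments.

\emph{Reordering.} Let $N$ be the product of the labels of a segment, taken in any order. Expanding the product and using~\eqref{eq:segment},
\begin{equation*}
\Big|P_sN-P_s-P_s\sum_{s<t\le u}(X_t-D_t)\Big|\le\sum_{j\ge2}P_sA^j\le2\beta^2P_s .
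\end{equation*}
Also $P_sN\ge P_s/2$, as the diagonal entries of $N$ are at least $\frac12$. Two orders therefore give matrices $P_sN$ within $8\beta^2$ of each other. Apply~\eqref{eq:add} one segment at a time, from left to right. Reordering all the segments arbitrarily then changes the whole product by at most $32w^2\Lambda\beta=\delta$.

It remains to order the arcs of a segment as a compressed walk with the same endpoints. This is a standard cycle decomposition. Mark the first visit to each vertex and the end of the segment. Between consecutive marks, erase closed subwalks until none is left. What remains is a walk of length at most $(b+1)^2$ which visits the same vertices and has the same endpoints. The erased arcs form an integer circulation. Repeatedly subtracting the largest possible multiple of a simple cycle writes it as a sum of at most $b$ such multiples. Insert each, as a power of its cycle, at a visit to one of its vertices. The result consists of at most $2b+1$ powers of walks of length at most $(b+1)^2$, with exponents at most $T$. Summing over segments and stretches gives the stated $r$.
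\hspace*{\fill}~\QED

\subsection{Proof of Lemma~\ref{lem:transient}}

Say that a set of matrices has \emph{bound} $\rho$ if every product $P$ of $t\ge0$ members satisfies $\|P\|\le\sqrt n\,\rho^t$. In that case the norm $\nu(x)=\sup_{t,P}\rho^{-t}\|Px\|$ satisfies $\|x\|\le\nu(x)\le\sqrt n\|x\|$, and $\nu(Ax)\le\rho\nu(x)$ for each member $A$. Consequently, changing every member by a matrix of norm at most $\xi$ gives a set with bound $\rho+\sqrt n\,\xi$.

Fix $\rho>1$. There is a vector norm in which all members of $\Q$ have induced norm at most $\rho$~\cite{RS}. By John's theorem, this norm agrees with an ellipsoidal norm up to a factor $\sqrt n$. So, after an orthogonal change of basis, $D\Q D^{-1}$ has bound $\rho$ for some diagonal $D$ with entries $0<d_1\le\dots\le d_n$.

Let $\kappa=2n^{3/2}\beta k$, and suppose that $d_{i+1}/d_i=\kappa/\theta$ with $\theta<1$. Partition all matrices after row and column $i$, and perform three operations on each member of $D\Q D^{-1}$.

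First delete the upper right block, whose norm is at most $\theta\beta/\kappa$. Next multiply the lower left block by $\theta$. The matrices are now block triangular, so this does the same to every product $P$. The new product is a convex combination of $P$ and $EPE$, where $E=\mathrm{diag}(I,-I)$, so its norm is no larger. Finally restore the upper right block, divided by $\theta$.

The result is $D'\Q D'^{-1}$, where the ratio at $i$ has become $\kappa$ and the other consecutive ratios are unchanged. The bound has grown by at most $2\sqrt n\,\beta/\kappa=1/(nk)$. After at most $n-1$ such steps, all consecutive ratios are at most $\kappa$. Taking $\rho=1+1/(nk)$, every product $P$ of $t\le k$ members of $\Q$ satisfies
\begin{equation*}
\|P\|\le\kappa^{n-1}\sqrt n\,(1+1/k)^t\le\kappa^n .
\end{equation*}
\hspace*{\fill}~\QED

\begin{thebibliography}{99}

\bibitem{AB} D. Angeli and P.-A. Bliman, ``Tight estimates for convergence of some non-stationary consensus algorithms,'' \emph{Systems Control Lett.}, vol.~57, pp.~996--1004, 2008.

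\bibitem{BO} V. D. Blondel and A. Olshevsky, ``How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~2707--2726, 2014.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol.~41, pp.~135--140, 2000.

\bibitem{Bochi} J. Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol.~368, pp.~71--81, 2003.

\bibitem{BV} J. Brody and E. Verbin, ``The coin problem and pseudorandomness for branching programs,'' in \emph{Proc. FOCS}, 2010.

\bibitem{CMA} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.

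\bibitem{CHRT} E. Chattopadhyay, P. Hatami, O. Reingold, and A. Tal, ``Improved pseudorandomness for unordered branching programs through local monotonicity,'' in \emph{Proc. STOC}, 2018.

\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, ``Tight bounds for deciding convergence of consensus systems,'' arXiv:1601.04975.

\bibitem{FGO} N. Fijalkow, H. Gimbert, and Y. Oualhadj, ``Deciding the value 1 problem for probabilistic leaktight automata,'' in \emph{Proc. LICS}, 2012.

\bibitem{JLM} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~988--1001, 2003.

\bibitem{Jungers} R. M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{MS} A. R. Meyer and L. J. Stockmeyer, ``The equivalence problem for regular expressions with squaring requires exponential space,'' in \emph{Proc. 13th Symp. Switching and Automata Theory}, 1972.

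\bibitem{OC} C. A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer. Math.}, vol.~65, pp.~109--120, 1993.

\bibitem{OM} R. Ofir and A. S. Morse, ``On determining the convergence rate of an infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.

\bibitem{PJ} P. A. Parrilo and A. Jadbabaie, ``Approximation of the joint spectral radius using sum of squares,'' \emph{Linear Algebra Appl.}, vol.~428, pp.~2385--2402, 2008.

\bibitem{Paz} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Protasov} V. Yu. Protasov, ``The joint spectral radius and invariant sets of linear operators,'' \emph{Fundam. Prikl. Mat.}, vol.~2, pp.~205--231, 1996.

\bibitem{RS} G.-C. Rota and W. G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.

\bibitem{Savitch} W. J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. System Sci.}, vol.~4, pp.~177--192, 1970.

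\bibitem{Steinberger} J. Steinberger, ``The distinguishability of product distributions by read-once branching programs,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2013.

\bibitem{TB} J. N. Tsitsiklis and V. D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Math. Control Signals Systems}, vol.~10, pp.~31--40, 1997.

\bibitem{Wolfowitz} J. Wolfowitz, ``Products of indecomposable, aperiodic, stochastic matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, pp.~733--737, 1963.

\end{thebibliography}

\end{document}
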